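\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}
\def\bbp{\mathbb{P}}
\def\bbe{\mathbb{E}}
\def\bbn{\mathbb{N}}
\def\one{\mathbf{1}}
\def\Gb{\overline{G}}
\def\hP{\widehat{P}}
\def\dto{\stackrel{\mathcal{D}}{\rightarrow}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\TV{\operatorname{TV}}

\begin{document}
\begin{frontmatter}
\title{Efficient Estimation of the Service Time Distribution in the Discrete-Time $GI/G/\infty$ Queue from Arrival and Departure Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We construct an estimator of the service time distribution of the discrete-time $GI/G/\infty$ queue from unmatched arrival and departure counts. It satisfies a functional central limit theorem in $\ell^2$, and hence in $c_0$, for every service time distribution with finite mean. A convolution theorem and a local asymptotic minimax bound show that its limit law is the best possible. We also find the necessary and sufficient condition for convergence in $c_0$ of the estimator based on the sequence of differences, which corrects a theorem of Schweer and Wichelhaus. A multiplier bootstrap yields confidence bands for the whole distribution function.
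\end{abstract}
\end{frontmatter}

\section{Introduction and Statement of the Problem}

In many service systems one can count the customers who enter and leave, but one cannot follow any of them individually. For infinite-server queues, the recovery of the service time distribution from such data goes back to Brown \cite{brown}, whose method was developed further in \cite{bnw}. Estimators based on second-order characteristics are studied in \cite{ps,bp,gold16,gold18}, and estimators based on busy periods in \cite{bp,hp,mrst}. Discrete-time networks are treated in \cite{ew,sw20}, and \cite{ant} surveys the field. To our knowledge, none of this work identifies the best attainable limit law. Lower bounds are difficult because the likelihood is a sum over all matchings of arrivals to departures. Goldenshluger \cite{gold16}, for example, proves his for a Gaussian model in place of the queue.

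We consider the stationary discrete-time queue with i.i.d.\ arrival counts $A(t)$, distributed according to $p=(p_a)_{a\ge0}$. The service times take values in $\bbn=\{1,2,\dots\}$ and have masses $g=(g_k)$, distribution function $G$ and tail $\Gb=1-G$. Only $A(t)$ and the departure counts $D(t)$, $1\le t\le n$, are observed. The unknown parameter $\theta=(p,g)$ lies in
\[
\Theta=\Big\{(p,g):\ 0<c:=p_0<1,\quad \bbe[A(0)^2]<\infty,\quad \textstyle\sum_{k}\Gb(k)<\infty\Big\}.
\]

The closest earlier result is due to Schweer and Wichelhaus \cite{sw}. It concerns the sequence of differences $Z(t)=t-\max\{s<t:A(s)>0\}$ and the estimator
\begin{equation}\label{brown}
\widehat G_n(k)=1-\hat c_n^{-k}\,\frac{N_n(k)}{N_n(0)},\qquad N_n(k)=\sum_{t=1}^nD(t)\one_{\{Z(t)>k\}},
\end{equation}
where $\hat c_n$ is the fraction of slots without arrivals. (We put $\widehat G_n\equiv1$ if $\hat c_nN_n(0)=0$.) Theorem 1.1 of \cite{sw} asserts that $\sqrt n(\widehat G_n-G)$ has a Gaussian limit in the space $c_0$ of null sequences whenever $\theta\in\Theta$ and $\sum_k\Gb(k)^{1/2}<\infty$.

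With a different estimator, we remove the tail condition, strengthen the topology and attain the optimal limit. To formulate optimality, call a sequence $\theta_n=(p^{(n)},g^{(n)})$ in $\Theta$ \emph{local} at $\theta$ if
\[
\|p^{(n)}-p\|_1+\|g^{(n)}-g\|_1=O(n^{-1/3})
\]
and if the second moment of $p^{(n)}$ and the mean of $g^{(n)}$ converge to those of $p$ and $g$. The constant sequence is local, and so are the usual $n^{-1/2}$-perturbations with bounded scores. We write $G_n$ for the distribution function of $g^{(n)}$.

\begin{Theorem}\label{main}
Let $\widetilde G_n$ be the estimator defined in \eqref{estimator}, and let $\theta\in\Theta$. There is a centered Gaussian element $\mathcal V$ of $\ell^2$ with the covariance $\Gamma$ given in \eqref{Gamma}, and the following holds.
\begin{enumerate}
\item[a)] Under every sequence local at $\theta$,
\[
\sqrt n\,(\widetilde G_n-G_n)\dto\mathcal V\quad\text{in $\ell^2$, and hence in $c_0$.}
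\]
\item[b)] Let $\Phi$ be a bounded linear map from $\ell^2$ into a separable Banach space $\mathbb B$, and let $\widehat\Phi_n$ be any $\mathbb B$-valued estimators. If $\mathcal L:\mathbb B\to[0,\infty)$ has closed, convex, symmetric sublevel sets and $\mathcal L(0)=0$, then
\[
\sup_{(\theta_n)\text{ local}}\ \liminf_{n\to\infty}\ \bbe_{\theta_n}\mathcal L\Big(\sqrt n\big(\widehat\Phi_n-\Phi(G_n-1)\big)\Big)\ \ge\ \bbe\,\mathcal L(\Phi\mathcal V).
\]
\item[c)] If $\sqrt n(\widehat\Phi_n-\Phi(G_n-1))$ has one and the same limit law under all sequences local at $\theta$, then this is the law of the sum of $\Phi\mathcal V$ and an independent random element.
\end{enumerate}
\end{Theorem}

Here $\Phi$ may be the identity, the inclusion into $c_0$, or the projection onto finitely many coordinates. By a), the estimator $\Phi(\widetilde G_n-1)$ attains the bound in b) for all bounded continuous losses. The estimator has to be changed even to obtain the conclusion claimed in \cite{sw}, as our second result shows.

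\begin{Theorem}\label{sharp}
Let $\theta\in\Theta$ and $s_k=c^{-k}\Gb(k)$. Then $\sqrt n(\widehat G_n-G)$ converges in distribution in $c_0$ if and only if
\begin{equation}\label{vak}
\sum_{k:\,s_k>0}\exp(-\epsilon/s_k)<\infty\qquad\text{for every }\epsilon>0.
\end{equation}
In that case the limit is centered Gaussian.
\end{Theorem}

Let us compare the assumptions. Condition \eqref{vak} is Vakhania's criterion for independent centered normal variables with variances $s_k$ to tend to zero \cite{vtc}. For a geometric tail $\Gb(k)=\rho^k$ it holds exactly when $\rho<c$. For $\Gb(k)\asymp c^k(\log k)^{-\beta}$ it holds exactly when $\beta>1$, and it fails for all polynomial tails. Thus Theorem 1.1 of \cite{sw} is not correct as stated. The gap lies in the use of the delta method there: the proposed derivative multiplies the $k$-th coordinate by $c^{-k}$ and is unbounded on $c_0$.

Theorem \ref{main}, on the other hand, needs only the standing assumption of a finite mean, whereas $\sum_k\Gb(k)^{1/2}<\infty$ forces a finite variance. Even for directly observed service times, the empirical distribution function has a Gaussian limit in $\ell^2$ only if the mean is finite. Nothing is assumed about the support of $g$.

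Our construction combines known devices. The use of busy cycles comes from \cite{bp,hp,mrst}, and the inversion of empirical renewal equations in a Banach algebra from \cite{gp}. Reweighting by a growing number of moment restrictions is a standard route to efficiency, see \cite{cham,wp}. The main new step is the proof that our restrictions exhaust the available information. It rests on the fact that inserting customers into slots without arrivals cannot increase the Fisher information (Lemma \ref{mono}).

Section \ref{prelim} introduces cycles and defines the estimator. Section \ref{cycles} contains limit theorems for averages over cycles. Theorem \ref{main} is proved in Section \ref{proof} and Theorem \ref{sharp} in Section \ref{diff}. Section \ref{boot} treats the bootstrap.

\section{Preliminaries}\label{prelim}

\subsection{The Model and Notation}

The $l$-th customer arriving in slot $t\in\mathbb Z$ has service time $S_{t,l}$ and leaves in slot $t+S_{t,l}$. All arrival counts and service times are independent. The queue length
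\[
Y(t)=\sum_{j\ge0}\sum_{l=1}^{A(t-j)}\one_{\{S_{t-j,l}>j\}}
\]
satisfies $Y(t)-Y(t-1)=A(t)-D(t)$. Slot $t$ is \emph{idle} if $Y(t)=0$, and the queue regenerates after each idle slot. We put $\lambda=\bbe[A(0)]$, $\lambda_2=\bbe[A(0)^2]$ and $\varphi(s)=\bbe[s^{A(0)}]$.

Sequences are indexed by $k\ge0$, and $*$ denotes convolution, with unit $\delta=(1,0,\dots)$. Recall that $\ell^1$ is a Banach algebra and that $\|a*b\|_2\le\|a\|_1\|b\|_2$. Norms without a subscript are Hilbert norms. We write $\Lambda f$ for $\int f\,d\Lambda$ and $C$ for constants that may change from line to line.

A \emph{segment} is a finite sequence $z=(a_t,d_t)_{1\le t\le m}$ of pairs of nonnegative integers whose partial sums $Y_t=\sum_{s\le t}(a_s-d_s)$ satisfy $d_t\le Y_{t-1}$ for all $t$ and $Y_t>0$ for $0<t<m$. It is a \emph{cycle} if $Y_m=0$. Let $\mathcal X$ be the countable set of cycles. For a queue started empty, let $P=P_\theta$ be the law of the counts up to the first idle slot $T\ge1$. We regard $T,A(t),D(t),Y(t)$ also as functions on $\mathcal X$, and $\one_z$ is the indicator that a cycle begins with $z$. Then $P\one_z=\pi_z(p,g)$, where the polynomial $\pi_z$ is the coefficient of $x_1^{d_1}\cdots x_m^{d_m}$ in
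\[
\prod_{t=1}^m p_{a_t}\Big(1+\sum_{j=1}^{m-t}g_j(x_{t+j}-1)\Big)^{a_t}.
\]
Finally, define $U=(I,J):\mathcal X\to\ell^2\times\ell^2$ and its mean by
\[
I_k=\one_{\{T>k\}},\qquad J_k=Y(k+1)\one_{\{T>k\}},\qquad (q,y)=PU.
\]
The entries of $U$ are integers, so $T\le\|U\|_1\le\|U\|^2$.

\subsection{Preliminary Results}

\begin{Lemma}\label{renewal}
Let $u_k=\prod_{j<k}\varphi(G(j))$, $w_0=1$ and $w_k=u_k-u_{k-1}$. Then $w\in\ell^1$, $\mu:=PT=1/\lim_k u_k<\infty$, and
\begin{equation}\label{deconv}
w*q=\delta,\qquad w*y=\lambda\Gb.
\end{equation}
Moreover, $P\|U\|^2=\mu(1+\bbe[Y(0)^2])<\infty$.
\end{Lemma}

\begin{proof}
For the queue started empty, $u_k=\bbp(Y(k)=0)$. Since $\varphi\ge c$ and $1-\varphi(G(j))\le\lambda\Gb(j)$, this sequence decreases to a positive limit. Hence $w\in\ell^1$. Decomposing according to the last idle slot in $\{0,\dots,k\}$ gives
\[
(u*q)_k=1,\qquad (u*y)_k=\bbe[Y(k+1)\mid Y(0)=0]=\lambda\sum_{j\le k}\Gb(j).
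\]
Letting $k\to\infty$ in the first identity yields the formula for $\mu$, and taking differences yields \eqref{deconv}. Since $\|U\|^2=\sum_{t=1}^T(1+Y(t)^2)$, the last claim is the cycle formula for regenerative processes, with
\begin{equation}\label{Y2}
\bbe[Y(0)^2]=\Big(\lambda\sum_{j\ge0}\Gb(j)\Big)^2+\sum_{j\ge0}\big(\lambda G(j)\Gb(j)+\Var(A(0))\Gb(j)^2\big).
\end{equation}
This is finite on $\Theta$.
\end{proof}

\begin{Lemma}\label{cont}
Let $(\theta_n)$ be local at $\theta$ and $P_n=P_{\theta_n}$. Then $\Gb_n\to\Gb$ in $\ell^1$,
\[
\|P_n-P\|_1=O(n^{-1/3})\quad\text{and}\quad\sum_x|P_n(x)-P(x)|\,\|U(x)\|^2\to0.
\]
\end{Lemma}

\begin{proof}
The first claim is Scheff\'e's lemma. Couple the two inputs independently from slot to slot, so that they differ in a given slot with probability at most $\|p^{(n)}-p\|_1+\lambda\|g^{(n)}-g\|_1$. The first cycles agree unless the inputs differ in a slot $t\le T$. As $\{T\ge t\}$ depends only on earlier slots, this has probability at most $\mu$ times the bound per slot.

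Next, $-\log\varphi_n(G_n(j))\le C\,\Gb_n(j)$, so the mean cycle lengths converge by Lemma \ref{renewal}. The quantities \eqref{Y2} converge as well. Thus $P_n\|U\|^2\to P\|U\|^2$, and Scheff\'e's lemma gives the last claim.
\end{proof}

\subsection{The Estimator}

If there is an idle slot in $\{0,\dots,n\}$, then the idle slots are exactly the minimizers of the observable process $\sum_{s=1}^t(A(s)-D(s))$, $0\le t\le n$. Let $X_1,\dots,X_M$ be the pieces of the data between consecutive minimizers, and let $\hP$ be their empirical distribution. We shall solve \eqref{deconv} with a weighted version of $\hP U$ in place of $(q,y)$.

The weights express the restrictions that the model places on $P$. Put
\[
b_k=\frac{D(k+1)}{A(1)}\one_{\{T>k,\ A(2)=\dots=A(k)=0\}}\in[0,1],\qquad k\ge1,
\]
so that $Pb_k=(1-c)c^{k-1}g_k$. For a law $\Lambda$ on $\mathcal X$ define
\[
p_a(\Lambda)=\Lambda(A(1)=a),\qquad g_k(\Lambda)=\frac{\Lambda b_k}{(1-p_0(\Lambda))\,p_0(\Lambda)^{k-1}}.
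\]
For a segment $z$ of length $m$ with $N$ arrivals in total, let
\begin{equation}\label{Rz}
R_z(\Lambda)=C_z\big[p_0(\Lambda)(1-p_0(\Lambda))\big]^{mN}\Big(\Lambda\one_z-\pi_z\big(p(\Lambda),g(\Lambda)\big)\Big).
\end{equation}
Then $R_z(P_\theta)=0$ for all $\theta\in\Theta$. The prefactor clears all denominators, so $R_z$ is a finite sum
\[
R_z(\Lambda)=\sum_i\beta_i\prod_{l=1}^{n_i}\Lambda f_{il},\qquad 0\le f_{il}\le1,
\]
which makes sense for every $\Lambda$. We fix $C_z>0$ such that $\sum_i|\beta_i|n_i^2\le1$. The influence function
\[
r_z^\Lambda(x)=\sum_i\beta_i\sum_l\big(f_{il}(x)-\Lambda f_{il}\big)\prod_{l'\ne l}\Lambda f_{il'}
\]
satisfies $|r_z^\Lambda|\le1$ and $\Lambda r_z^\Lambda=0$. For another law $\Lambda'$ and $E_i=\sum_l|(\Lambda'-\Lambda)f_{il}|$, Taylor's formula gives
\begin{equation}\label{taylor}
\sup_x|r_z^{\Lambda'}-r_z^\Lambda|\le\sum_i|\beta_i|n_iE_i,\qquad
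|R_z(\Lambda')-R_z(\Lambda)-\Lambda'r_z^\Lambda|\le\sum_i|\beta_i|E_i^2.
\end{equation}

Fix an enumeration of the segments and put $L=\lceil\log(n+1)\rceil$. Let $R$ and $r^\Lambda$ be the column vectors belonging to the first $L$ segments, and write $\hat r=r^{\hP}$ and $r=r^P$. Define
\[
W(x)=1-\hat r(x)^\top\big(\hP[\hat r\hat r^\top]+L^{-1}\mathrm{Id}\big)^{-1}R(\hP),\qquad
\widetilde U=(\tilde q,\tilde y)=\hP[WU].
\]
With $\tilde w$ the inverse of $\tilde q$ in $\ell^1$, the estimator is
\begin{equation}\label{estimator}
\widetilde G_n(k)=1-\tilde e_k/\tilde e_0,\qquad\tilde e=\tilde w*\tilde y.
\end{equation}
We put $\widetilde G_n\equiv1$ if any step is undefined. The proofs show that this happens with probability tending to zero.

To describe the limit, define the bounded linear map $\mathcal K:\ell^2\times\ell^2\to\ell^2$ by
\begin{equation}\label{K}
\mathcal K(\dot q,\dot y)=\lambda^{-1}(\eta_0\Gb-\eta),\qquad \eta=w*(\dot y-\lambda\Gb*\dot q).
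\end{equation}
By \eqref{deconv}, $G(k)$ is a smooth function of $(q_j,y_j)_{j\le k}$, and its differential is the $k$-th coordinate of $\mathcal K$. Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto the closed span of all $r_z^P$, applied coordinatewise. We set
\begin{equation}\label{Gamma}
\zeta=\mathcal K(U-PU),\qquad\zeta^*=\zeta-\Pi\zeta,\qquad\Gamma_{km}=\mu\,P[\zeta_k^*\zeta_m^*].
\end{equation}
Since $P\|\zeta^*\|^2\le P\|\zeta\|^2<\infty$, the operator $\Gamma$ has finite trace, and so $\mathcal V$ exists.

\section{Central Limit Theorems for Cycle Averages}\label{cycles}

In this section the data are generated under a sequence $(\theta_n)$ local at $\theta$, and $P_n=P_{\theta_n}$.

\begin{Lemma}\label{emp}
We have $M/n\to1/\mu$ in probability. Moreover, the following holds for functions $f,f_n$ from $\mathcal X$ into a separable Hilbert space.
\begin{enumerate}
\item[a)] There are events $\Omega_n$, with probabilities tending to one, such that for all $f\in L^2(P_n)$
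\[
\bbe\big[\|(\hP-P_n)f\|^2;\Omega_n\big]\le\frac{16\mu^2}{n}P_n\|f\|^2,\qquad
\bbe\big[\hP\|f\|^2;\Omega_n\big]\le2\mu P_n\|f\|^2.
\]
\item[b)] If $f\in L^2(P)$ and $\sum_x|P_n-P|\,\|f\|^2\to0$, then $\sum_x|\hP-P|\,\|f\|^2\to0$ in probability.
\item[c)] If $f\in L^2(P)$ and $\sum_x\|\sqrt{P_n}f_n-\sqrt Pf\|^2\to0$, then $\sqrt n(\hP-P_n)f_n$ converges in distribution to a centered Gaussian element with covariance $\mu\Cov_P(f)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Under $\theta$, the first idle slot $t_0\ge0$ has the stationary delay distribution $(q_k/\mu)_k$, and correspondingly under $\theta_n$. The cycles following it are i.i.d.\ with law $P_n$. By Lemma \ref{cont}, $t_0$ is tight, $T$ is uniformly integrable under $(P_n)$, and $P_nT\to\mu$. The weak law of large numbers gives $M/n\to1/\mu$.

Take $\Omega_n=\{t_0\le n,\ M\ge n/(2\mu)\}$. Since $M\le n$, the first bound in a) follows from Doob's $L^2$ inequality for the first $n$ cycles, and the second from summing over these cycles. For b), apply the first bound to the points of a large finite set and the second bound to its complement.

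For c), let $F\subset\{x:P(x)>0\}$ be finite. The assertion holds for the fixed function $f\one_F$ by the multinomial central limit theorem, because Kolmogorov's inequality allows us to replace $M$ by $\lfloor n/\mu\rfloor$. By a), the remainder is controlled by $P_n\|f_n-f\one_F\|^2$. This tends to $P\|f\one_{F^c}\|^2$, which is arbitrarily small.
\end{proof}

\begin{Theorem}\label{weighted}
The sequence $\sqrt n(\widetilde U-P_nU)$ converges in distribution in $\ell^2\times\ell^2$ to a centered Gaussian element with covariance $\mu\Cov_P(U-\Pi U)$. Further, $\|\widetilde U-PU\|_1\to0$ in probability.
\end{Theorem}

\begin{proof}
Write $\widetilde O(a_n)$ for a term whose norm is $O_{\bbp}(L^Ca_n)$ for some $C$. Put
\[
B=P[Ur^\top]\big(P[rr^\top]+L^{-1}\mathrm{Id}\big)^{-1},
\]
and define $\widehat B$ in the same way from $\hP$ and $\hat r$. Then $\widetilde U=\hP U-\widehat BR(\hP)$. Since $R(P_n)=0$, the bounds \eqref{taylor} and Lemmas \ref{cont} and \ref{emp} a) give
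\[
\sup_x\|r^{P_n}-r\|+\sup_x\|\hat r-r\|=\widetilde O(n^{-1/3})
\]
and
\[
R(\hP)=(\hP-P_n)r^{P_n}+\widetilde O(n^{-1})=(\hP-P_n)r+\widetilde O(n^{-5/6})=\widetilde O(n^{-1/2}).
\]
By the Cauchy--Schwarz inequality, $\sum_x|P_n-P|\,\|U\|=O(n^{-1/6})$. The inverses in $B$ and $\widehat B$ have norm at most $L$. Another application of Lemma \ref{emp} a) therefore shows that $B=\widetilde O(1)$ and $\widehat B-B=\widetilde O(n^{-1/6})$. Consequently,
\begin{equation}\label{lin}
\widetilde U-P_nU=(\hP-P_n)(U-Br)+\widetilde O(n^{-2/3}).
\end{equation}

Let $f$ be a coordinate of $U$. The corresponding coordinate of $Br$ is $\beta^\top r$, where $\beta$ minimizes $P(\Pi f-\beta^\top r)^2+\|\beta\|^2/L$. Comparison with $\beta=0$ shows that the minimum is at most $Pf^2$. Comparison with fixed, finitely supported vectors shows that it tends to zero. By dominated convergence,
\begin{equation}\label{ridge}
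P\|Br-\Pi U\|^2\to0.
\end{equation}
Moreover, $(\sqrt{P_n}-\sqrt P)^2\le|P_n-P|$ and $\sup_x\|Br\|=\widetilde O(1)$. Hence, by Lemma \ref{cont}, the functions $f_n=U-Br$ and $f=U-\Pi U$ satisfy the hypothesis of Lemma \ref{emp} c). Together with \eqref{lin}, this proves the first claim.

Finally, $\sup_x|W-1|=\widetilde O(n^{-1/2})$, so Lemma \ref{emp} b) yields
\[
\|\widetilde U-PU\|_1\le\sup_x|W-1|\;\hP\|U\|^2+\sum_x|\hP-P|\,\|U\|^2\to0.\qedhere
\]
\end{proof}

\section{Proof of the Functional Central Limit Theorem and of its Optimality}\label{proof}

\subsection{The Deconvolution Step}

By \eqref{deconv}, $q$ is invertible in $\ell^1$. In a Banach algebra the invertible elements form an open set on which inversion is continuous. Theorem \ref{weighted} thus implies that $\tilde w$ exists with probability tending to one, and that $\tilde w\to w$ and $\tilde e\to\lambda\Gb$ in $\ell^1$ in probability. Write $P_nU=(q^{(n)},y^{(n)})$. Since $y^{(n)}=\lambda_n\Gb_n*q^{(n)}$, we have the exact identities
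\[
\eta:=\tilde e-\lambda_n\Gb_n=\tilde w*\big(\tilde y-y^{(n)}-\lambda_n\Gb_n*(\tilde q-q^{(n)})\big),\qquad
\widetilde G_n-G_n=\frac{\eta_0\Gb_n-\eta}{\tilde e_0}.
\]
So $\widetilde G_n-G_n$ is the image of $\widetilde U-P_nU$ under a random linear map that converges to $\mathcal K$ in operator norm, in probability. Theorem \ref{weighted} and Slutsky's lemma prove Theorem \ref{main} a).

\begin{Remark}
With $W\equiv1$ the estimator is elementary and has no tuning parameter. The same argument, using Lemma \ref{emp} c) with $f_n=U$, gives convergence in $\ell^2$ for every $\theta\in\Theta$, with covariance $\mu P[\zeta_k\zeta_m]$. The weights are needed only for optimality. We make no claim about their effect in small samples.
\end{Remark}

\subsection{Least Favorable Directions}

Fix a finitely supported sequence $h$ and put
\[
\psi=\mu\sum_kh_k\zeta^*_k,\qquad v_k=(\Gamma h)_k-(\Gamma h)_{k-1}\quad(k\ge1).
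\]
Then $P\psi=0$, $P\psi^2=\mu\langle h,\Gamma h\rangle$ and $P[\psi\zeta_k]=(\Gamma h)_k$. Also $(\Gamma h)_0=0$, because $\zeta_0=0$. We show that $\psi$ is formally the score of the direction $v$.

\begin{Lemma}\label{dir}
\begin{enumerate}
\item[a)] $P[\psi\one_z]=\sum_kv_k\,\partial\pi_z/\partial g_k$ for every segment $z$.
\item[b)] If $g_k=0$, then $v_k=0$.
\item[c)] $\sum_{j>k}|v_j|=o(k^{-1/2})$ and $\sum_jv_j=0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The functionals $p_a(\cdot)$ and $g_k(\cdot)$ have bounded influence functions at $P$. Let $\dot p_a$ and $\dot g_k$ be the inner products of these with $\psi$. At $P$, the last factor in \eqref{Rz} vanishes and the prefactor is positive. The relation $P[\psi r_z^P]=0$ therefore reads
\begin{equation}\label{formal}
P[\psi\one_z]=\sum_a\dot p_a\frac{\partial\pi_z}{\partial p_a}+\sum_k\dot g_k\frac{\partial\pi_z}{\partial g_k}.
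\end{equation}

\textbf{Step 1:} We show that $\dot p=0$. Let
\[
\alpha_a=\sum_{t\ge1}\one_{\{T\ge t\}}\big(\one_{\{A(t)=a\}}-p_a\big),
\]
a convergent orthogonal series in $L^2(P)$. Consider the path $p_b^s=p_b(1+s(\one_{\{b=a\}}-p_a))$, with $g$ fixed. If $f\in L^2(P)$ depends on boundedly many initial slots of the cycle, then its mean has derivative $P[f\alpha_a]$ at $s=0$. Both $R_z$ and $G(k)$ are smooth functions of finitely many such means, and both are constant along the path. By the chain rule, $\alpha_a$ is orthogonal to all $r_z^P$ and all $\zeta_k$, and hence to $\psi$.

Now let $z$ be a segment of length $t-1$ that is not a cycle. (For $t=1$ take the empty sequence, with $\pi_z=1$.) The function $\one_z\one_{\{A(t)=a\}}$ is a finite sum of segment indicators whose polynomials add up to $p_a\pi_z$. So \eqref{formal} gives $P[\psi\one_z(\one_{\{A(t)=a\}}-p_a)]=\dot p_a\pi_z$. Summing over $z$ and $t$, we obtain $0=P[\psi\alpha_a]=\mu\dot p_a$.

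\textbf{Step 2:} We show that $\dot g=v$. Put $\dot G(k)=\sum_{j=1}^k\dot g_j$. Choose $a\ge1$ with $p_a>0$, and let $i$ be the smallest atom of $G$. Consider segments with $a$ arrivals in slot $1$ and none afterwards, in which $a-1$ customers leave in slot $i+1$.

If $g_k=0$, let the remaining customer leave in slot $k+1$. Then $\pi_z$ is a positive multiple of $g_i^{a-1}g_k$, so $P\one_z=0$, and \eqref{formal} forces $\dot g_k=0$. If $\Gb(k)=0$, let the segment end in slot $k+1$ with that customer still present. Then $\pi_z$ is a positive multiple of $g_i^{a-1}(1-g_1-\dots-g_k)$, and we get $\dot G(k)=0$.

It follows that, for fixed $m$ and small $|s|$,
\[
g_j^s=g_j+s\dot g_j\quad(j<m),\qquad g_m^s=\Gb(m-1)-s\dot G(m-1)
\]
defines a distribution with $|\partial_sg_j^s|\le Cg_j^s$. For $k<m$, both $I_k$ and $J_k$ have the form $f=\sum_zf(z)\one_z$. Here $z$ runs through the segments of length $k+1$, and $0\le f(z)\le1+N(z)$, where $N(z)$ is the number of arrivals in $z$. We have $|\partial_s\pi_z(p,g^s)|\le CN(z)\pi_z(p,g^s)$. Since $\lambda_2<\infty$, the series $\sum_zf(z)\pi_z(p,g^s)$ may be differentiated term by term. By \eqref{formal}, its derivative at $0$ is $P[\psi f]$. The chain rule now gives $\dot G(k)=P[\psi\zeta_k]=(\Gamma h)_k$. This proves a) and b).

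\textbf{Step 3:} We prove c). Put $\TV_k(x)=\sum_{j\ge k}|x_{j+1}-x_j|$, and let $\mathcal S$ be the space of null sequences with $\TV_k(x)=o(k^{-1/2})$. We have to show that $\dot G\in\mathcal S$. For $x\in\mathcal S$ we have $|x_k|\le\TV_k(x)$. Hence $\mathcal S$ is stable under multiplication by sequences of bounded variation.

Let $\kappa_k=1-\varphi(G(k))$. It is nonincreasing, and $\kappa_k\le\lambda\Gb(k)=o(1/k)$. The sequence $-w_{k+1}=u_k\kappa_k$ is nonincreasing too, so $\TV_k(w)=o(1/k)$. Splitting $x\in\mathcal S$ at the index $k$, we find
\[
\TV_{2k}(w*x)\le\TV_k(w)\sum_{j<k}|x_j|+2\|w\|_1\TV_k(x)=o(k^{-1/2}).
\]
Thus $w*\mathcal S\subset\mathcal S$.

Let a dot denote the derivative along the path of Step 2, with $m$ larger than the index concerned. Then $\dot q_k=P[\psi I_k]$, and $\dot q\in\mathcal S$ because
\[
\TV_k(\dot q)\le P[|\psi|I_k]\le(q_kP\psi^2)^{1/2}=o(k^{-1/2}).
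\]
By \eqref{deconv}, $\dot w=-w*w*\dot q\in\mathcal S$, and so $\dot u_k=O(\sqrt k)$. Differentiating $w_{k+1}=-u_k\kappa_k$ gives
\begin{equation}\label{Gdot}
u_k\varphi'(G(k))\,\dot G(k)=\dot w_{k+1}+\kappa_k\dot u_k.
\end{equation}
The right-hand side lies in $\mathcal S$, since summation by parts shows that
\[
\TV_k(\kappa\dot u)\le\sum_{j\ge k}\kappa_{j+1}|\dot w_{j+1}|+C\sum_{j\ge k}(\kappa_j-\kappa_{j+1})\sqrt j=o(k^{-1/2}).
\]
The factor $u_k\varphi'(G(k))$ in \eqref{Gdot} is a product of bounded monotone sequences and tends to $\lambda/\mu>0$. Its reciprocal therefore has bounded variation from some index on. Hence $\dot G\in\mathcal S$.
\end{proof}

\subsection{A Bound on the Fisher Information}

The ratio $v_k/g_k$ may be unbounded, so $g+v/\sqrt n$ need not be a distribution. We make room for the perturbation by moving the base point slightly. The difficulty is to show that this creates no additional information.

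A \emph{batch} is the list $b=(j_1,\dots,j_a)$ of the service times of the customers arriving in one slot, and $\emptyset$ is the empty batch. The \emph{record} $\Upsilon$ consists of the arrival and departure counts in slots $1,\dots,n$ produced by the batches of these slots. For a signed measure $\sigma$ and a law $\nu$ on a countable set, put $\|\sigma\|_\nu^2=\sum_b\sigma(b)^2/\nu(b)$, with $0/0=0$. By the Cauchy--Schwarz inequality, this quantity does not increase when one Markov kernel is applied to both $\sigma$ and $\nu$.

Let $\nu$ be a batch law and let $\sigma$ have total mass zero. Denote by $Q(\nu)$ and $\dot Q(\nu;\sigma)$ the images under $\Upsilon$ of
\[
\nu^{\otimes n}\qquad\text{and}\qquad\sum_{i=1}^n\nu^{\otimes(i-1)}\otimes\sigma\otimes\nu^{\otimes(n-i)},
\]
and put $\mathcal I(\nu;\sigma)=n^{-1/2}\|\dot Q(\nu;\sigma)\|_{Q(\nu)}$. This is subadditive in $\sigma$, and the contraction property gives $\mathcal I(\nu;\sigma)\le\|\sigma\|_\nu$.

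\begin{Lemma}\label{mono}
Let $\nu(\emptyset)>0$ and $\sigma(\emptyset)=0$. If $\nu'$ is a batch law with $\nu'(b)\ge\nu(b)$ for all $b\ne\emptyset$, then $\mathcal I(\nu';\sigma)\le\mathcal I(\nu;\sigma)$.
\end{Lemma}

\begin{proof}
Independently in each slot, replace an empty batch by $b\neq\emptyset$ with probability $(\nu'(b)-\nu(b))/\nu(\emptyset)$, and leave nonempty batches unchanged. This kernel maps $\nu$ to $\nu'$ and fixes $\sigma$. Its effect on the record can be simulated from the record alone: one locates the slots with $A(t)=0$ and adds the arrivals and departures of the new batches. Hence a single kernel maps $Q(\nu)$ to $Q(\nu')$ and $\dot Q(\nu;\sigma)$ to $\dot Q(\nu';\sigma)$.
\end{proof}

Let $v^{(m)}$ be the direction belonging to the $m$-th unit vector $h$. Let $\omega$ be the distribution proportional to $g+\sum_m\delta_m|v^{(m)}|$, where $\delta_m>0$ decreases fast enough. By Lemma \ref{dir}, $\omega$ has the same support as $g$, and $\sum_{j>k}\omega_j=o(k^{-1/2})$. For each finitely supported $h$ we have $|v|\le C_h\omega$.

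Choose $\epsilon=\epsilon_n$ with $\sqrt n\,\epsilon\to\infty$ so slowly that
\begin{equation}\label{eps}
\epsilon=O(n^{-1/3}),\qquad n\,\bbp(A(0)>1/\epsilon)\to0,\qquad\epsilon\sum_{k<n}\sum_{j>k}\omega_j\to0.
\end{equation}
This is possible because \eqref{eps} holds for every constant multiple of $n^{-1/2}$. Put $\beta=\bbp(A(0)\le1/\epsilon)$, so that $\beta^n\to1$, and define
\[
p_a'=\beta^{-1}(1+\epsilon)^ap_a\one_{\{a\le1/\epsilon\}}\quad(a\ge1),\qquad p_0'=1-\sum_{a\ge1}p_a',
\]
\[
\gamma^h=g+\epsilon\omega+v/\sqrt n.
\]
For large $n$ we have $g+\epsilon\omega/2\le\gamma^h\le g+2\epsilon\omega$. Let $\theta_{n,h}$ consist of $p'$ and the law of $\min(S,n)$, where $S$ has masses $\gamma^h/(1+\epsilon)$. (For the finitely many remaining $n$, put $\theta_{n,h}=\theta$.)

We have $\|p'-p\|_1=O(\epsilon)$ and $p_a'\le Cp_a$. Together with \eqref{eps} and $\Gb(n)=o(1/n)$, this shows that $(\theta_{n,h})_n$ is local at $\theta$. The corresponding distribution functions satisfy
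\begin{equation}\label{shift}
\sqrt n\,(G_{n,h}-G_{n,0})=(1+\epsilon)^{-1}\big((\Gamma h)_k\one_{\{k<n\}}\big)_k\to\Gamma h\quad\text{in }\ell^2.
\end{equation}

\begin{Lemma}\label{info}
The Fisher information about $t$ contained in $\Upsilon$ under $\theta_{n,th}$ is at most $\langle h,\Gamma h\rangle+o(1)$, uniformly in $t\in[0,1]$.
\end{Lemma}

\begin{proof}
\textbf{Step 1:} For $b=(j_1,\dots,j_a)$ put
\[
\nu(b)=p_a\prod_ig_{j_i},\qquad\sigma(b)=p_a\sum_iv_{j_i}\prod_{l\ne i}g_{j_l}.
\]
A record splits into cycles $x_1,\dots,x_{N-1}$ and a last segment $z$. Its probability is $\pi_{x_1}\cdots\pi_{x_{N-1}}\pi_z$, and this is an identity of polynomials in $g$. Since $\sum_jv_j=0$, the derivative in the direction $v$ is $\dot Q(\nu;\sigma)$.

By Lemma \ref{dir} a), a vanishing factor has vanishing derivative, and the density of $\dot Q(\nu;\sigma)$ with respect to $Q(\nu)$ is $\bbe[\sum_{i\le N}\psi(X_i)\mid\Upsilon]$. Here the $X_i$ are the cycles of a queue started empty. The number $N$ of cycles begun by time $n$ is a stopping time with mean $\sum_{k<n}u_k\sim n/\mu$. Jensen's inequality and Wald's second identity give
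\[
\mathcal I(\nu;\sigma)^2\le n^{-1}\bbe[N]\,P\psi^2\to\langle h,\Gamma h\rangle.
\]

Let $\nu^\circ$ and $\sigma^\circ$ be the restrictions of $\nu/\beta$ and $\sigma/\beta$ to batches of size at most $1/\epsilon$. The event that all $n$ batches have at most this size is determined by $\Upsilon$. Therefore $\mathcal I(\nu^\circ;\sigma^\circ)^2\le\beta^{-n}\mathcal I(\nu;\sigma)^2$.

\textbf{Step 2:} Capping the service times at $n$ does not affect $\Upsilon$, so we may ignore it. Write $\gamma=\gamma^{th}$. For $1\le a\le1/\epsilon$, the batch law $\nu_t$ and $\sigma_t=\sqrt n\,\partial_t\nu_t$ are given by
\[
\nu_t(b)=\beta^{-1}p_a\prod_i\gamma_{j_i},\qquad\sigma_t(b)=\beta^{-1}p_a\sum_iv_{j_i}\prod_{l\ne i}\gamma_{j_l},
\]
and $\sigma_t(\emptyset)=0$. The Fisher information equals $\mathcal I(\nu_t;\sigma_t)^2$. Since $\gamma\ge g$, we have $\nu_t\ge\nu^\circ$ on nonempty batches. Lemma \ref{mono} yields
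\[
\mathcal I(\nu_t;\sigma_t)\le\mathcal I(\nu^\circ;\sigma^\circ)+\|\sigma_t-\sigma^\circ\|_{\nu_t}.
\]

\textbf{Step 3:} It remains to show that the last term tends to zero. Under $\nu_t$ and given $a$, the $j_i$ are i.i.d.\ with masses $\gamma/(1+\epsilon)$. Put $f_i=v_{j_i}/\gamma_{j_i}$ and $\rho_i=g_{j_i}/\gamma_{j_i}\in[0,1]$. Then $\bbe f_i=0$, $\bbe[1-\rho_i]\le\epsilon$, and
\[
\frac{\sigma_t-\sigma^\circ}{\nu_t}=\sum_{i=1}^a\xi_i,\qquad\xi_i=f_i\Big(1-\prod_{l\ne i}\rho_l\Big).
\]
By independence, $\bbe\xi_1^2\le a\epsilon\,\bbe f_1^2$ and
\[
\bbe[\xi_1\xi_2]=(\bbe[f_1\rho_1])^2\,\bbe\prod_{l\ge3}\rho_l^2\le\big(\bbe[|f_1|(1-\rho_1)]\big)^2.
\]
As $\sum_aa^2p_a'$ is bounded, we obtain, with sums over the support of $g$,
\[
\sup_t\|\sigma_t-\sigma^\circ\|_{\nu_t}^2\le C\sum_j\frac{\epsilon v_j^2}{g_j+\epsilon\omega_j/2}+C\Big(\sum_j|v_j|\min\Big\{1,\frac{2\epsilon\omega_j}{g_j}\Big\}\Big)^2.
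\]
In both sums the terms tend to zero and are bounded by $C|v_j|$. Dominated convergence completes the proof.
\end{proof}

\subsection{Local Asymptotic Normality}

We avoid expanding the likelihood. The next lemma shows that it is enough to have a statistic that attains the information bound.

\begin{Lemma}\label{lan}
For each $n$ let $(Q_{n,t})_{0\le t\le1}$ be probability mass functions with a common countable support, continuously differentiable in $t$. Put $\dot l_t=\partial_t\log Q_{n,t}$ and let $\tau>0$. Suppose that $\sup_tQ_{n,t}\dot l_t^2\le\tau^2+o(1)$, and that $\Delta_n\dto\mathcal N(t\tau^2,\tau^2)$ under $Q_{n,t}$ for each $t$. Then, under $Q_{n,0}$,
\[
\log(Q_{n,1}/Q_{n,0})=\Delta_n-\tau^2/2+o_{\bbp}(1).
\]
\end{Lemma}

\begin{proof}
Let $N\sim\mathcal N(0,\tau^2)$. Take an odd smooth function $\chi$ with $0\le\chi'\le1$, $|\chi|\le K+1$ and $\chi(x)=x$ on $[-K,K]$. With $\chi_t=\chi(\Delta_n-t\tau^2)$, Fubini's theorem gives
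\[
Q_{n,1}\chi_1-Q_{n,0}\chi_0=\int_0^1Q_{n,t}\big[\dot l_t\chi_t-\tau^2\chi'(\Delta_n-t\tau^2)\big]\,dt.
\]
The left-hand side tends to zero. Hence $\int_0^1Q_{n,t}[\dot l_t\chi_t]\,dt\to\tau^2\bbe\chi'(N)=\bbe[N\chi(N)]$. Expanding the square, we find
\[
\limsup_n\int_0^1Q_{n,t}(\dot l_t-\chi_t)^2\,dt\le\bbe(N-\chi(N))^2\le\bbe[N^2;|N|>K].
\]
Integrating the derivative of $Q_{n,t}\exp(-\int_0^t\chi_s\,ds)$ over $[0,1]$ now yields
\[
\limsup_nQ_{n,0}\Big|\frac{Q_{n,1}}{Q_{n,0}}\exp\Big(-\int_0^1\chi_s\,ds\Big)-1\Big|\le\exp(K+1)\,\bbe[N^2;|N|>K]^{1/2}.
\]
The right-hand side tends to zero as $K\to\infty$. On $\{|\Delta_n|\le K-\tau^2\}$ the integral equals $\Delta_n-\tau^2/2$. Since $\Delta_n$ is tight, the claim follows.
\end{proof}

We use the convolution and minimax theorems in the following form \cite[Theorems 3.11.2 and 3.11.5]{vw}. Let experiments be indexed by an inner product space $H$. Assume that their log-likelihood ratios with respect to $h=0$ are $\Delta_{n,h}-\|h\|_H^2/2+o_{\bbp}(1)$, where the $\Delta_{n,h}$ are jointly asymptotically centered normal with covariances $\langle h,h'\rangle_H$. Let parameters $\vartheta_n(h)\in\mathbb B$ satisfy $\sqrt n(\vartheta_n(h)-\vartheta_n(0))\to\dot\vartheta h$ with $\dot\vartheta$ bounded and linear. Let $\mathcal W$ be a centered Gaussian element of $\mathbb B$ with $\Var(b^*\mathcal W)=\|b^*\circ\dot\vartheta\|^2$ for all $b^*\in\mathbb B^*$. Then, for all estimators $\hat\vartheta_n$ and all losses as in Theorem \ref{main} b),
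\[
\sup_{H_0\subset H\text{ finite}}\liminf_n\max_{h\in H_0}\bbe_h\mathcal L\big(\sqrt n(\hat\vartheta_n-\vartheta_n(h))\big)\ge\bbe\mathcal L(\mathcal W).
\]
Further, if $\sqrt n(\hat\vartheta_n-\vartheta_n(h))$ has the same limit law for all $h$, then this law has that of $\mathcal W$ as a convolution factor.

\begin{proof}[Proof of Theorem \ref{main} b) and c)]
Let $\Xi$ be the finite collection of residual service times of the customers present at time $0$. It is independent of $\Upsilon$, and the data are a function of $(\Xi,\Upsilon)$. It suffices to prove the bounds for estimators based on this pair.

Under a local sequence, the law of $\Xi$ converges in total variation to its law under $\theta$. Indeed, the slots $-m,\dots,0$ can be coupled, and earlier slots contribute a customer with probability at most $\lambda_n\sum_{j>m}\Gb_n(j)$. So $\Xi$ contributes $o_{\bbp}(1)$ to the log-likelihood ratios, and limit laws are unchanged if we give $\Xi$ its law under $\theta$.

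Let $H$ be the space of finitely supported sequences with inner product $\langle h,\Gamma h'\rangle$, taken modulo the kernel of $\Gamma$. Note that $\theta_{n,h}$ depends on $h$ only through $\Gamma h$. Put
\[
\Delta_{n,h}=\sqrt n\,\langle h,\widetilde G_n-G_{n,0}\rangle.
\]
By part a) and \eqref{shift}, $\Delta_{n,h}\dto\mathcal N(t\|h\|_H^2,\|h\|_H^2)$ under $\theta_{n,th}$. Under $\theta_{n,0}$, the $\Delta_{n,h}$ converge jointly to $\langle h,\mathcal V\rangle$. The probabilities of $\Upsilon$ are polynomials in $t$ and have a common support. Lemmas \ref{info} and \ref{lan} therefore give the required expansion of the log-likelihood ratios.

Take $\vartheta_n(h)=\Phi(G_{n,h}-1)$. By \eqref{shift}, $\dot\vartheta h=\Phi\Gamma h$, and this map is bounded because $\|\Gamma h\|^2\le\|\Gamma\|\,\|h\|_H^2$. If $b^*\circ\Phi=\langle b,\cdot\rangle$ with $b\in\ell^2$, then $\|b^*\circ\dot\vartheta\|^2=\langle b,\Gamma b\rangle$. Hence we may take $\mathcal W=\Phi\mathcal V$, and c) follows. For b), observe that choosing a maximizing $h\in H_0$ for each $n$ again produces a local sequence.
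\end{proof}

\section{The Sequence of Differences}\label{diff}

We now prove Theorem \ref{sharp}. Given convergence of the finite-dimensional distributions, convergence in $c_0$ is equivalent to
\begin{equation}\label{tight}
\lim_{K\to\infty}\limsup_n\bbp\Big(\sup_{k\ge K}\sqrt n\,|\widehat G_n(k)-G(k)|>\epsilon\Big)=0\quad\text{for all }\epsilon>0,
\end{equation}
see \cite[Lemma 2.1]{henze}. The event $\{Z(t)>k\}$ means that $A(t-1)=\dots=A(t-k)=0$. Thus
\[
N_n(k)=\sum_{t=1}^n\sum_{j>k}\eta_t(k,j),\qquad\eta_t(k,j)=\one_{\{Z(t)>k\}}\sum_{l=1}^{A(t-j)}\one_{\{S_{t-j,l}=j\}},
\]
and $\bbe N_n(k)=n\lambda c^k\Gb(k)=n\lambda c^{2k}s_k$.

\medskip
\textbf{Step 1: Reduction to $s_k\to0$.} Suppose that $s_k$ is bounded away from zero along a subsequence. For $k$ in this subsequence take $n=\lfloor(2\lambda c^k\Gb(k))^{-1}\rfloor$, which tends to infinity. With probability at least $1/2$ we have $N_n(k)=0$, and then
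\[
\sqrt n\,|\widehat G_n(k)-G(k)|=\sqrt n\,\Gb(k)\sim(s_k/(2\lambda))^{1/2}.
\]
So \eqref{tight} fails, and so does \eqref{vak}. From now on we assume $s_k\to0$. In particular, $\Gb(k)\le Cc^k$.

\medskip
\textbf{Step 2: Finite-dimensional limits and a moment bound.} Put
\[
F_n(k)=n^{-1/2}c^{-k}\big(N_n(k)-\bbe N_n(k)\big),
\]
and define $F_n'(k)$ in the same way from $\eta_t'(k)=\sum_{k<j\le2k}\eta_t(k,j)$. The sequence $(\eta_t(k,j))_t$ is $j$-dependent, with second moments at most $\lambda_2c^kg_j$. The contribution of index $j$ to $F_n(k)$ therefore has $L^2$ norm at most $C\sqrt j\,c^{(j-k)/2}$. This has two consequences. First,
\begin{equation}\label{trunc}
\bbe\big(F_n(k)-F_n'(k)\big)^2\le Ckc^k\qquad(n,k\ge1).
\end{equation}
Second, we may truncate in $j$ and apply the central limit theorem for $m$-dependent sequences. It follows that $(\sqrt n(\hat c_n-c),F_n,F_n')$ has centered Gaussian finite-dimensional limits $(\xi,F,F')$, and \eqref{trunc} carries over to $F-F'$. Since
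\begin{equation}\label{ident}
1-\widehat G_n(k)=\Big(\frac c{\hat c_n}\Big)^k\,\frac{\lambda\Gb(k)+n^{-1/2}F_n(k)}{\lambda+n^{-1/2}F_n(0)},
\end{equation}
the finite-dimensional limit of $\sqrt n(\widehat G_n-G)$ has coordinates
\begin{equation}\label{limit}
-F(k)/\lambda+\big(F(0)/\lambda+k\xi/c\big)\Gb(k).
\end{equation}

Let $k\le l$. The product $\eta_t'(k)\eta_{t'}'(l)$ counts ordered pairs of customers. We have $\bbe[A(s)A(s')\one_{\{Z(t')>l\}}]\le\lambda_2c^l$ for all slots $s,s'$. Conditioning on the arrivals, we see that the expected number of pairs of \emph{distinct} customers is at most
\begin{equation}\label{pairs}
\lambda_2c^l\,\Gb(k)\Gb(l)\le Cc^{k+2l}.
\end{equation}

\textbf{Step 3: Necessity.} A customer is paired with itself only if $t=t'$, and such pairs contribute $\lambda c^l(\Gb(l)-\Gb(2k))_+$ in expectation. The variables are independent if $|t-t'|>2l$, and the product of their means is $O(c^{2k+2l})$. By \eqref{pairs}, uniformly in $l\ge k\ge1$,
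\[
\Cov(F'(k),F'(l))=\lambda c^{l-k}s_l+O(kc^k).
\]
Choose $d$ with $c^d\le1/2$. For $l\ge k+d$ it follows that
\begin{equation}\label{sep}
\bbe(F'(k)-F'(l))^2\ge\lambda s_k-Ckc^k.
\end{equation}

Suppose that $\sqrt n(\widehat G_n-G)$ converges in $c_0$. By \eqref{limit} and \eqref{trunc}, $F'\in c_0$ almost surely. Fernique's theorem and dominated convergence give $\bbe\sup_{k\ge K}|F'(k)|\to0$. Let $m(\delta)=\#\{k:s_k\ge\delta\}$ and $K=\lceil1/\delta\rceil$. For small $\delta$, \eqref{sep} provides at least $(m(\delta)-K)/d$ variables $F'(k)$ with $k\ge K$ whose mutual $L^2$ distances are at least $(\lambda\delta/2)^{1/2}$. Sudakov's minoration \cite[Theorem 3.18]{lt} yields
\[
\delta\log\max\Big\{1,\frac{m(\delta)-K}{d}\Big\}\le C\Big(\bbe\sup_{k\ge K}|F'(k)|\Big)^2\to0\qquad(\delta\to0).
\]
Hence $m(\delta)\le\exp(o(1/\delta))$. The series in \eqref{vak} is at most $\sum_{i\ge0}m(1/(i+1))\exp(-\epsilon i)$, which is finite.

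\medskip
\textbf{Step 4: Sufficiency.} Assume \eqref{vak}. For given $k\ge1$, divide $\{1,\dots,n\}$ into blocks of length $2k$, the last one possibly shorter. Let $\xi_i$ be the sum of $\eta_t'(k)$ over the $i$-th block. The $\xi_i$ with indices of the same parity are independent. Write $\xi_i=\one_{\{\xi_i\ge1\}}+(\xi_i-1)_+$. By \eqref{pairs},
\[
\Var\Big(\sum_i(\xi_i-1)_+\Big)\le2\sum_i\bbe[\xi_i(\xi_i-1)]\le Cnkc^{3k}.
\]
The indicators have total mean at most $n\lambda c^{2k}s_k$. We apply Bernstein's inequality to the indicators of each parity, and Chebyshev's inequality to the excess terms and to \eqref{trunc}. This gives
\begin{equation}\label{bern}
\bbp(|F_n(k)|>4\epsilon)\le\frac{Ckc^k}{\epsilon^2}+4\exp\Big(-\frac{\epsilon^2}{4\lambda s_k}\Big)+4\exp\Big(-\frac34\epsilon\sqrt n\,c^k\Big),
\end{equation}
where the middle term is zero if $s_k=0$.

Fix $b>0$ and let $k_n$ be the first $k$ with $\sqrt n\,c^k<b$. By \eqref{vak}, the sum of \eqref{bern} over $K\le k<k_n$ is arbitrarily small, uniformly in $n$, once $K$ and $b$ are large. Since $k_n=O(\log n)$, identity \eqref{ident} shows that, uniformly in $1\le k<k_n$,
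\[
\sqrt n\,|\widehat G_n(k)-G(k)|\le(\lambda^{-1}+o_{\bbp}(1))\,|F_n(k)|+O_{\bbp}(1)\,k\Gb(k).
\]
For the remaining indices, note that $\bbp(N_n(k_n)>0)\le\lambda b^2s_{k_n}\to0$. If $N_n(k_n)=0$, then for all $k\ge k_n$
\[
\sqrt n\,|\widehat G_n(k)-G(k)|=\sqrt n\,\Gb(k)\le b\,s_{k_n}\to0.
\]
This proves \eqref{tight} and completes the proof of Theorem \ref{sharp}.\qed

\section{Bootstrap}\label{boot}

The covariance $\Gamma$ is defined through a projection and is not explicit, but the law of $\mathcal V$ can be simulated from the data. Let $\widehat{\mathcal K}$ be the map \eqref{K} with $\tilde w$, $\tilde e_0$ and $1-\widetilde G_n$ in place of $w$, $\lambda$ and $\Gb$. With $\widehat B$ from the proof of Theorem \ref{weighted} and independent standard normal multipliers $\varepsilon_i$, put
\[
\hat\zeta=\widehat{\mathcal K}(U-\hP U-\widehat B\hat r),\qquad
\mathcal V_n^*=\frac{\sqrt n}{M}\sum_{i=1}^M\varepsilon_i\,\hat\zeta(X_i).
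\]

\begin{Corollary}
For every $\theta\in\Theta$, the conditional law of $\mathcal V_n^*$ given the data converges weakly in $\ell^2$, in probability, to the law of $\mathcal V$. If $G$ is not a point mass, $0<\alpha<1$, and $z_n$ is the conditional $(1-\alpha)$-quantile of $\|\mathcal V_n^*\|_\infty$, then
\[
\bbp\big(|\widetilde G_n(k)-G(k)|\le z_n/\sqrt n\ \text{ for all }k\big)\to1-\alpha.
\]
\end{Corollary}

\begin{proof}
We have seen that $\widehat{\mathcal K}\to\mathcal K$ in operator norm and that $\sup_x\|\widehat B\hat r-Br\|\to0$, both in probability. By \eqref{ridge} and Lemma \ref{emp} a), $\hP\|Br-\Pi U\|^2\to0$ in probability. Hence $\hP\|\hat\zeta-\zeta^*\|^2\to0$ in probability.

With independent standard normal variables $(\varepsilon_x)_{x\in\mathcal X}$, the two laws to be compared are those of
\[
\sum_x\varepsilon_x\big(n\hP(x)/M\big)^{1/2}\hat\zeta(x)\qquad\text{and}\qquad\sum_x\varepsilon_x\big(\mu P(x)\big)^{1/2}\zeta^*(x).
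\]
Their conditional mean square distance tends to zero in probability, because $n/M\to\mu$ and Lemma \ref{emp} b) applies to $f=\zeta^*$. This proves the first claim.

If $G$ has two atoms, moving mass $n^{-1/2}$ from one to the other gives a local sequence that is contiguous to $\theta$. Theorem \ref{main} a) could not hold for both with $\mathcal V=0$, so $\mathcal V\ne0$. The norm of a nonzero centered Gaussian element of $c_0$ has a continuous distribution function that is strictly increasing on $[0,\infty)$. Thus $z_n$ converges in probability to the $(1-\alpha)$-quantile of $\|\mathcal V\|_\infty$, and the second claim follows from Theorem \ref{main} a).
\end{proof}

\end{document}
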